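# Lossless Convexification of the Flight Time in Soft Landing, and When It Is Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lossless convexification of Açıkmeşe and Blackmore removes a lower bound on the control, but its relaxed problem is convex only once the flight time is fixed. We ask whether the flight time can be convexified losslessly as well, for a vehicle of constant mass in uniform gravity. In general it cannot. If the thrust-to-weight ratio exceeds $\sqrt5$ and the glide slope is shallow enough, or if the ratio is large enough for a given glide slope, then the minimum fuel is not unimodal in the flight time on an open set of initial states. At some initial states the optimal flight times form a disconnected set, which excludes every lossless convex relaxation. On the other hand, one extra slack variable gives a convex program that is lossless whenever shrinking the geometry lowers the cost. For general convex costs and convex sets of initial positions, we determine how many convex programs are needed to cover a fixed range of flight times, up to a relative error $\varepsilon$ in the initial velocity. The worst-case order is $\varepsilon^{-1/2}$.

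## 1 Introduction

Açıkmeşe and Blackmore [1] showed that a slack variable can remove a convex hole from the control set of a linear optimal control problem without changing its solutions. Their relaxed problem keeps the boundary times among its decision variables, and is not convex in them. In soft landing this is handled by a line search over fixed-time convex programs [2,3]. The search is justified by the numerical observation that fuel is unimodal in the flight time, a property invoked, for example, in the tutorial [11]. This paper asks whether the remaining non-convexity can also be removed without loss.

The main result, Theorem 1, is negative. At sufficiently high thrust, minimum fuel landing has locally optimal flight times that are not globally optimal, and for some initial states it has no lossless convexification. At very high thrust such a local optimum can use over 6% more fuel than necessary.

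We then establish what remains possible. Theorem 2 gives a criterion for one convex program to solve the free-time problem, with no assumption on contacts with the position constraint. Theorem 3 shows that, at low thrust or steep glide slope, spurious extrema beyond the minimum time require such contacts. Theorem 4 gives matching bounds on the number of convex programs needed in general.

Later work on lossless convexification treats linear state constraints [7], fixed final times [8] and discrete time [10]. The thrust profile under a glide slope constraint is analyzed in [9]. For a quadratic cost without constraints, the stationary flight times are roots of a quartic [6]. For the fuel cost, we know of no earlier proof or disproof of unimodality. The closest work to Section 4 is that of Marcucci et al. [12]. The change of variables and the hyperbolic relaxation used there appear in their paper, where losslessness is shown for minimum time motion between two rest points. We treat general convex costs, nonzero initial velocity and non-convex control constraints.

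Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$, $d\ge2$; $e$ is the upward unit vector; $\operatorname{int}\mathcal S$ is the interior of $\mathcal S$; and constraints on controls hold almost everywhere (a.e.).

## 2 Problem Formulation

**Original Optimal Control Problem (OCP)**

$$
\begin{aligned}
\min_{T,u}\ &\int_0^T L(u)\,dt\quad\text{s.t.}\quad \ddot p=u-ge,\quad p\in\mathcal X,\quad 1\le L(u)\le\rho,\\
&p(0)\in\mathcal P,\quad \dot p(0)=v_0,\quad p(T)=\dot p(T)=0 .
\end{aligned}\tag{1}
$$

Here $g>0$, $\rho>1$, and $L:\mathbb R^d\to\mathbb R$ is convex with $\{L\le\rho\}$ compact. The set $\mathcal X\ni0$ is closed and convex, and $\mathcal P\subset\mathcal X\setminus\{0\}$ is compact and convex.

With its slack variable eliminated, the relaxation of [1] is the following.

**Relaxed Optimal Control Problem (RCP).** In (1), drop the constraint $L(u)\ge1$ and minimize $\int_0^T\max\{1,L(u)\}\,dt$.

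A *trajectory* means a feasible solution of the RCP, and we assume that one exists. Let $J(T)\in(0,\infty]$ be the least cost at flight time $T$, and let $J^*=\inf J$.

We use a standard compactness fact. Consider trajectories of bounded cost whose initial states converge to a state with nonzero position. Their flight times are bounded above by their costs, and bounded away from zero. By weak compactness of the controls and convexity, a subsequence converges to a trajectory whose cost is at most the lower limit of the costs. Thus $J$ is jointly lower semicontinuous in $T$ and the initial state, and the finite infima above are attained.

The *minimum fuel problem* is the case
$$
L(u)=\|u\|,\qquad \mathcal P=\{p_0\},\qquad \mathcal X=\mathcal K:=\{p:\ e^Tp\ge\|p\|\sin\gamma\},
$$
with glide slope angle $\gamma\in[0,\pi/2)$ and $w:=g/\rho<1$. Set
$$
\psi:=\arccos(w\cos\gamma)-\gamma\in(0,\pi/2).\tag{2}
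$$
If $\|u\|=\rho$ and $u$ makes the angle $\chi$ with $e$, then $u-ge\in\mathcal K$ exactly when $\cos(\chi+\gamma)\ge w\cos\gamma$, that is, when $\chi\le\psi$. It lies in $\operatorname{int}\mathcal K$ when $\chi<\psi$.

**Definition 1** *Let $[T_-,T_+]$, with $0<T_-<T_+$, contain all minimizers of $J$. An $\varepsilon$-lossless convexification with $N$ pieces consists of $N$ convex programs, in arbitrary real vector spaces, and a flight time $\tau$ assigned to each feasible point, continuously along line segments. We require:*

*(a) Every feasible solution of the OCP with $T\in[T_-,T_+]$ is represented in some program by a point with $\tau=T$ and no greater cost.*

*(b) For every point of cost at most $J^*$ there is a trajectory with flight time $\tau$ and cost at most $J^*$, whose initial velocity is allowed to differ from $v_0$ by $\varepsilon\|v_0\|$.*

*A lossless convexification is the case $N=1$, $\varepsilon=0$.*

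The last case asks for a convex relaxation all of whose solutions give optimal trajectories of the same cost. In any one program, the points of cost at most $J^*$ form a convex set, so **their flight times form an interval**.

## 3 Main Technical Result

We first show that the OCP and the RCP have the same solutions, however these meet the boundary of $\mathcal X$. For problem (1), this removes the discreteness assumptions of [1, Corollary 3]. The proof combines a smoothing step with the classical device of speeding up along a path [4].

**Lemma 1** *If $T$ is a local minimizer of $J$ with $J(T)<\infty$, every trajectory attaining $J(T)$ is feasible for the OCP. In particular, the OCP and the RCP have the same solutions.*

**Proof:** Suppose that $\ddot p$ lies in the open set $\mathcal H=\{c:L(c+ge)<1\}$ on a set of positive measure. Choose a Lebesgue point $t_0\in(0,T)$ with $c:=\ddot p(t_0)\in\mathcal H$. For $\epsilon>0$, the function
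$$
G(t)=\int_{t_0}^t\|\ddot p-c\|\,ds-\epsilon(t-t_0)
$$
is negative on some $(t_0,t_0']\subset(0,T)$. Let $t_1$ minimize it there. Then $\|\ddot p-c\|$ has mean at most $\epsilon$ on every subinterval of $[t_0,t_1]$ that contains $t_0$ or $t_1$.

For $0<\eta<1$, let $\zeta(t)=\eta(t-t_0)(t_1-t)/(t_1-t_0)$, and replace $p$ on $[t_0,t_1]$ by
$$
\tilde p(t)=\tfrac12\int_{-1}^1p(t+s\zeta(t))\,ds .
$$
This curve lies in $\mathcal X$ and has the same end positions and velocities. Moreover,
$$
\ddot{\tilde p}=\tfrac12\int_{-1}^1\big[(1+s\dot\zeta)^2\,\ddot p(t+s\zeta)+s\ddot\zeta\,\dot p(t+s\zeta)\big]ds .
$$
We have $|\dot\zeta|\le\eta$, $|\zeta\ddot\zeta|\le\eta^2$ and $\eta m/2\le\zeta\le m$, where $m=\min\{t-t_0,t_1-t\}$. The averaging window lies within $2m$ of the nearer endpoint, so
$$
\|\ddot{\tilde p}-c\|\le4\eta\|\ddot p\|_\infty+2\epsilon/\eta .
$$
Choosing $\eta$ and then $\epsilon$ small places $\ddot{\tilde p}$ in a compact subset of $\mathcal H$ on $[t_0,t_1]$.

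Let $\omega$ be smooth and nondecreasing, equal to $0$ up to $t_0$ and to $1$ from $(t_0+t_1)/2$ on. For small $\delta>0$, the curve $\tilde p(t+\delta\omega(t))$ is a trajectory of duration $T-\delta$. Its running cost is $1$ on $[t_0,t_1-\delta]$, and its other parts are those of $p$. Hence $J(T-\delta)\le J(T)-\delta$, a contradiction. ∎

The rest of this section concerns the minimum fuel problem. For $y\in\mathbb R^d$ and $\|u\|\le\rho$, define
$$
\begin{aligned}
f(y)&=\max\{\|y\|-1,\ \rho(\|y\|-1)\}-g\,e^Ty,\\
\Gamma(y,u)&=f(y)-y^T(u-ge)+\max\{1,\|u\|\}.
\end{aligned}
$$
Then $\min_u\Gamma(y,u)=0$. If $\|y\|\ge1$, the minimum is attained at $u=\rho y/\|y\|$.

**Lemma 2** *Let $y(t)$ be an affine function.*

*(i) The cost of any trajectory equals*
$$
\dot y^Tp_0-y(0)^Tv_0-\int_0^Tf(y)\,dt+\int_0^T\Gamma(y,u)\,dt.\tag{3}
$$

*(ii) If $y\not\equiv0$ and $u=\rho y/\|y\|$ a.e., no trajectory from the same initial state has a shorter flight time.*

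**Proof:** Integration by parts gives $\int_0^Ty^T\ddot p\,dt=\dot y^Tp_0-y(0)^Tv_0$, which proves (i). For (ii), extend a shorter trajectory to $[0,T]$ by hovering, and call its control $\tilde u$. The same identity gives $\int_0^Ty^T(u-\tilde u)\,dt=0$. The integrand is nonnegative, and it is positive a.e. during the hover because $g<\rho$. This is a contradiction. ∎

Our examples are full-thrust arcs with the classical linear tangent steering law. Let $n_1,n_2$ be an orthonormal basis of a plane containing $e$, and put
$$
y(t)=n_1+tn_2,\qquad r(t)=\sqrt{1+t^2},\qquad \bar u=\rho y/r,\qquad F(t)=f(y(t)).
$$
The *reference trajectory on $[a,b]$* is
$$
\bar p(t)=\int_t^b(s-t)(\bar u(s)-ge)\,ds.\tag{4}
$$
We call it *interior* if $\bar u-ge\in\operatorname{int}\mathcal K$ on $[a,b]$. In that case $\bar p\in\operatorname{int}\mathcal K$ on $[a,b)$.

Suppose another trajectory starts from the same state at time $a$ and lands at time $b+\delta$. By Lemma 2, $\delta\ge0$, and its cost is
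$$
\rho(b-a)-\int_b^{b+\delta}F\,dt+\int_a^{b+\delta}\Gamma(y,u)\,dt.\tag{5}
$$
So if $F(b)<0$, then $b-a$ is a strict local minimizer of $J$. The next lemma shows how it can fail to be global.

**Lemma 3** *Let $a<0<b$, let the reference trajectory on $[a,b]$ be interior, and suppose that $F(b)=0$ and $\alpha:=\dot F(b)/\rho>0$. For polynomials $Q$ of degree at most two, set*
$$
\ell(Q)=\alpha Q(b)-\tfrac12b\,\ddot Q,\qquad
\Lambda=\max_{Q\ne0}\frac{\ell(Q)^2}{\int_a^bQ^2r^{-3}dt}.
$$
*If $\Lambda<\alpha$, then for all $b'<b$ close to $b$, we have $F(b')<0$ and the reference trajectory on $[a,b']$ is not optimal.*

**Proof:** We lengthen the flight, insert a short arc of minimum thrust, and correct the steering. Let $y^\perp=n_2-tn_1$. On $[a,b+\delta]$ take
$$
u=\frac{\sigma}{r}\,\big(y\cos\vartheta+y^\perp\sin\vartheta\big),\qquad\vartheta=R/r^2,
$$
where $R$ is a polynomial of degree at most two, $\sigma=1$ on $[0,h]$, and $\sigma=\rho$ elsewhere. This control lands from the reference initial state exactly when
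$$
\int_a^{b+\delta}\eta^T(u-ge)\,dt=\int_a^b\eta^T(\bar u-ge)\,dt\tag{6}
$$
for every affine $\eta=\eta_1n_1+\eta_2n_2$. These are four equations. They are smooth in $(\delta,h,R)$ if the integral over $[0,h]$ is read as a signed integral.

Write $A=(\bar u(b)-ge)/\rho$ and $Q=\eta^Ty^\perp=\eta_2-t\eta_1$. The linearization of (6) at zero is
$$
\rho\delta\,\eta(b)^TA-(\rho-1)h\,\eta_1(0)+\rho\int_a^bRQr^{-3}dt=0 .
$$
The hypotheses give $y(b)^TA=1$ and $n_2^TA=\alpha$. For $\eta=y$ we have $Q=0$, and the equation becomes $(\rho-1)h=\rho\delta$.

On the complementary subspace $\eta_1(0)=0$, the map $\eta\mapsto Q$ is a bijection onto the polynomials of degree at most two. There $\eta_1(b)=-b\ddot Q/2$. Since $\eta(b)=\eta_1(b)y(b)+Q(b)n_2$, the equation becomes
$$
\int_a^bRQr^{-3}dt=-\delta\,\ell(Q)\quad\text{for all }Q .
$$
Hence the Jacobian with respect to $(h,R)$ is invertible. For small $\delta>0$, the implicit function theorem solves (6) with
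$$
h=\frac{\rho\delta}{\rho-1}+O(\delta^2)>0,\qquad\int_a^bR^2r^{-3}dt=\Lambda\delta^2+O(\delta^3).
$$

The resulting path lies in $\mathcal K$. After time $h$ this holds because its acceleration lies in $\mathcal K$. On $[a,b/2]$ it is uniformly close to $\bar p$, which stays in a compact subset of $\operatorname{int}\mathcal K$.

Outside $[0,h]$ we have $\Gamma=\rho r(1-\cos\vartheta)$. On $[0,h]$ we have $\Gamma=O(\delta^2)$. By (5), the cost is
$$
\rho(b-a)+\tfrac12\rho(\Lambda-\alpha)\delta^2+O(\delta^3).
$$
Fix a small $\delta$ for which this is less than $\rho(b-a)$ and the Jacobian is still invertible. Replacing $b$ by a nearby $b'$ on the right of (6) changes $(h,R)$ continuously. The path stays feasible, with cost less than $\rho(b'-a)$. Finally, $F(b')<0$ because $\alpha>0$. ∎

**Condition 1** *$\psi>\pi/4$ and $\sin2\psi+w\cos\psi<1$.*

For $\gamma=0$ we have $\cos\psi=w$, and Condition 1 is equivalent to $\rho>\sqrt5\,g$. For such $\rho$ it also holds for all small $\gamma$.

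**Theorem 1** *For each $\gamma\in[0,\pi/2)$ there is $w_0(\gamma)>0$ with the following property. If Condition 1 holds, or if $w<w_0(\gamma)$, then in the minimum fuel problem:*

*(i) for a nonempty open set of initial states, $J$ has a local minimizer of finite cost that is not global;*

*(ii) for some initial state, the set of global minimizers of $J$ is disconnected.*

**Proof:** We first verify the hypotheses of Lemma 3. Write $e=n_1\cos\phi_e+n_2\sin\phi_e$ and $b=\tan\phi_b$. The thrust $\bar u(t)$ is tilted from the vertical by $|\arctan t-\phi_e|$. Also,
$$
F(b)=0\iff\cos\phi_b=1-w\cos(\phi_b-\phi_e),\qquad\alpha=\sin\phi_b-w\sin\phi_e .
$$

Suppose Condition 1 holds. Choose $\chi\in(\pi/4,\psi)$ with $\sin2\chi+w\cos\chi<1$. Define $\phi_b\in(0,\pi/2)$ by $\cos\phi_b=1-w\cos\chi$, and let $\phi_e=\phi_b-\chi$. Since $\cos\phi_b>\sin2\chi$, we have $\phi_b<2\chi-\pi/2$. So the tilt is at most $\chi$ for all $t\le b$, and the reference trajectory is interior for every $a$. Furthermore $\phi_e<0$, so $0<\alpha<1+\sin\phi_b$.

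Let $a\to-\infty$, and normalize the maximizers defining $\Lambda$ by $\int_a^bQ^2r^{-3}dt=1$. Their coefficients are bounded. Every limit satisfies $\int_{-\infty}^bQ^2r^{-3}dt\le1$ and is therefore constant. Since $\int_{-\infty}^br^{-3}dt=1+\sin\phi_b$,
$$
\limsup_{a\to-\infty}\Lambda\le\frac{\alpha^2}{1+\sin\phi_b}<\alpha .
$$

For small $w$, take instead $\phi_e=0$, $\cos\phi_b=1/(1+w)$ and $a=-\tan(\pi/4-\gamma/2)$. As $w\to0$ we have $b\to0$ and $\psi\to\pi/2-\gamma$, so the reference trajectory is interior. Also $\alpha/b\to1$, while $\Lambda=O(b^2)$ because $[a,0]$ is fixed. Thus $\Lambda<\alpha$ for $w$ below some $w_0(\gamma)$.

In both cases Lemma 3 supplies a non-optimal interior reference trajectory. Rename its interval $[a_0,b]$. Then $F<0$ on some interval $[b,b+\delta_0]$.

Proof of (i): Let $T_1=b-a_0$ and $T_2=T_1+\delta_0$. By (5), at the reference initial state we have $J\ge\rho T_1$ on $(0,T_2]$, and for some $T_3>T_2$,
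$$
J(T_3)<J(T_1)=\rho T_1<J(T_2).
$$
Multiply the paths attaining $J(T_1)$ and $J(T_3)$ by $1-\eta$, with $\eta>0$ small. They stay in $\mathcal K$, their costs change by $O(\eta)$, and their controls satisfy $\|u\|\le\rho-\eta(\rho-g)$. Their common initial position is in $\operatorname{int}\mathcal K$. A small cubic correction on a short initial interval therefore adapts both paths to every sufficiently close initial state.

By lower semicontinuity, the lower bounds on $J$ above lose only $o(1)$ on this open set as $\eta\to0$. So the minimum of $J$ over $(0,T_2]$ is attained before $T_2$ and exceeds $J(T_3)$.

Proof of (ii): We locate a cut point, as in Riemannian geometry. Let $\mathcal B$ be the set of $a\in[a_0,b)$ for which some trajectory from $(\bar p(a),\dot{\bar p}(a))$ lands after time $b$ at cost at most $\rho(b-a)$. Then $a_0\in\mathcal B$. By (5), such a trajectory lands no earlier than $b+\delta_0$, so its cost is at least $\delta_0$. Hence $a_*:=\sup\mathcal B<b$, and $a_*\in\mathcal B$ by compactness.

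We claim that the reference trajectory on $[a_*,b]$ is optimal. Otherwise there is a cheaper trajectory, of some duration $T>b-a_*$. Its control differs from $\bar u$ on a subset of $[a_*,b]$ of positive measure. Average it with $\bar p$, extended by hovering. The average lies in $\operatorname{int}\mathcal K$ on $[a_*,b)$. By strict convexity of the ball, its thrust is bounded away from $\rho$ on a set of positive measure contained in some $[a_*,t_1]$, $t_1<b$.

The functions $1$ and $t$ are linearly independent on that set. Small control corrections supported there can thus cancel any small change of the initial state by time $t_1$. So $J(T)$, which is convex in the initial state, is finite near $(\bar p(a_*),\dot{\bar p}(a_*))$ and hence continuous there. It follows that $\mathcal B$ contains points beyond $a_*$, a contradiction.

Thus $b-a_*$ is a global minimizer of $J$, and it is isolated by (5). Since $a_*\in\mathcal B$, there is another. ∎

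**Corollary 1** *At the initial state in Theorem 1(ii), the minimum fuel problem has no lossless convexification.*

**Proof:** By Lemma 1 and Definition 1, the flight times of the points of cost at most $J^*$ would be exactly the minimizers of $J$. These do not form an interval. ∎

## 4 Convexification of the Flight Time

We return to the general problem (1). For $\kappa>0$, the *dilated problem* is the RCP with $\mathcal X$ and $\mathcal P$ replaced by $\kappa\mathcal X$ and $\kappa\mathcal P$. Let $V(\kappa)$ be its optimal cost, so that $V(1)=J^*$. The substitution
$$
\hat p(t)=p(\sqrt\kappa\,t)/\kappa\tag{7}
$$
maps its trajectories bijectively to those of the undilated problem with initial velocity $v_0/\sqrt\kappa$. It divides both cost and flight time by $\sqrt\kappa$.

As in [12], put $z(s)=p(Ts)/T$ and $\nu(s)=Tu(Ts)$ for $s\in[0,1]$, and let a slack variable $\lambda$ stand for $1/T$.

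**Free-Time Convex Problem (FCP)**

$$
\begin{aligned}
\min_{z,\nu,\ T,\lambda>0}\ &\int_0^1\max\{T,\ TL(\nu/T)\}\,ds\quad\text{s.t.}\\
&z''=\nu-Tge,\quad z\in\lambda\mathcal X,\quad TL(\nu/T)\le\rho T,\\
&z(0)\in\lambda\mathcal P,\quad z'(0)=v_0,\quad z(1)=z'(1)=0,\quad\lambda T\ge1 .
\end{aligned}
$$

Perspectives preserve convexity [5], so the FCP is jointly convex. For minimum fuel it has only linear and second-order cone constraints. We call it *lossless* if its solutions are exactly the solutions of the OCP, written in these variables with $\lambda=1/T$.

**Theorem 2** *If $V(\kappa)<V(1)$ for some $\kappa<1$, the FCP is lossless. If $V(\kappa)<V(1)$ for some $\kappa>1$, its optimal cost is less than $J^*$. In the remaining case its optimal cost equals $J^*$.*

**Proof:** Omit the constraint $\lambda T\ge1$. The program remains convex, and its points with $\lambda T=\kappa$ are precisely the trajectories of the dilated problem. So the FCP has optimal cost $\inf_{\kappa\ge1}V(\kappa)$, which proves the last two claims.

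Under the first hypothesis, some point with $\lambda T<1$ has cost less than $J^*$. Suppose a point with $\lambda T>1$ had cost at most $J^*$. The segment joining them would cross $\lambda T=1$ at a cost less than $J^*$, which is impossible. So the solutions of the FCP are those of the RCP, and Lemma 1 applies. ∎

**Corollary 2** *The FCP is lossless in each of these cases:*

*(i) $v_0=0$;*

*(ii) the problem is the minimum fuel problem, $p_0\in\operatorname{int}\mathcal K$, and the thrust of some optimal trajectory is bounded away from $\rho$ on an initial interval.*

Case (ii) includes every landing from the interior of the cone whose optimal profile is minimum thrust followed by maximum thrust.

**Proof:** In case (i), (7) gives $V(\kappa)=\sqrt\kappa\,V(1)$.

In case (ii), let $E^2=\|\dot p\|^2+2g\,e^Tp$. Then $|d(E^2)/dt|=2|\dot p^Tu|\le2E\|u\|$, so $J^*\ge E(0)>\|v_0\|$. Choose an interval $[0,t_1]$ on which the thrust has slack and $p\in\operatorname{int}\mathcal K$. There is a smooth scalar $\omega$, vanishing from $t_1$ on, with $\omega(0)=0$, $\dot\omega(0)=1$ and $\|v_0\|\int|\ddot\omega|\,dt<J^*$. Indeed, letting $\dot\omega$ fall quickly to a small negative value makes the integral arbitrarily close to $1$.

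For small $\epsilon>0$, the path $p+\epsilon\omega v_0$ is feasible with initial velocity $(1+\epsilon)v_0$, and costs less than $(1+\epsilon)J^*$. By (7), $V((1+\epsilon)^{-2})<J^*$. ∎

The next condition is a low-thrust counterpart of Condition 1. For every $\gamma>0$ it holds when $w$ is close enough to $1$, since then $\psi\to0$.

**Condition 2** *$\sin(\gamma-\psi)+w\cos\psi>1$.*

**Theorem 3** *Consider the minimum fuel problem under Condition 2. Let $T$ be a local minimizer or maximizer of $J$ that exceeds the minimum flight time. Suppose a trajectory attaining $J(T)$ lies in $\operatorname{int}\mathcal K$ on $[0,T)$. Then $T$ is the unique global minimizer of $J$, and the FCP is lossless.*

**Proof:** Apply the Maximum Principle [13] on $[0,t']$, $t'<T$, where the state constraint is inactive. Normalize the multipliers and let $t'\to T$ along a subsequence. This gives $\mu\ge0$ and an affine $y$, not both zero, such that $u(t)$ maximizes $y(t)^Tu-\mu\max\{1,\|u\|\}$ a.e.

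Since $T$ is not the minimum time, Lemma 2(ii) excludes $\mu=0$. Take $\mu=1$, so that $\Gamma(y,u)=0$. The same lemma shows that $\|y(t_1)\|\le1$ for some $t_1\in[0,T]$.

Next, $f(y(T))=0$. At a local minimizer, the free-time principle lets us choose multipliers whose Hamiltonian $f(y)-\dot y^T\dot p$ vanishes. At a local maximizer, the claim follows from the bound $J(T+\delta)\ge J(T)-\int_T^{T+\delta}f(y)\,dt$, which (3) gives for both signs of $\delta$.

In particular $y(T)\neq0$. If $\|y(T)\|\le1$, then $e^Ty(T)\le0$. This would make $e^T\ddot p$, and hence $e^Tp$, negative just before $T$. So $\|y(T)\|>1$, and the final thrust has magnitude $\rho$ and some tilt $\chi$. The final acceleration is the limit of $2p(t)/(T-t)^2$ and lies in $\mathcal K$, so $\chi\le\psi$. Also $\|y(T)\|=1/(1-w\cos\chi)$. For $n=p_0/\|p_0\|$, Condition 2 gives
$$
n^Ty(T)\ge\frac{\sin(\gamma-\chi)}{1-w\cos\chi}>1\ge n^Ty(t_1).
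$$
Therefore $m:=\dot y^Tp_0>0$.

Since $\ddot p$ is a subgradient of $f$ at $y$, we have $\frac d{dt}f(y)=\dot y^T\ddot p$ a.e. Hence $f(y)=\dot y^T\dot p$ and $\int_0^Tf(y)\,dt=-m$. By (3), $J(T)=2m-y(0)^Tv_0$.

Now apply (3), with $y(t/k)$ in place of $y(t)$, to any trajectory of the dilated problem with flight time $kT$. Its cost is at least
$$
J(T)+m\,(\kappa/k+k-2).
$$
For $\kappa\ge1$ this exceeds $J(T)$ unless $\kappa=k=1$. Lemma 1 completes the proof. ∎

When one program does not suffice, the FCP can be cut into pieces. The rate obtained is the familiar one for approximating a convex curve by chords [14]. No other convexification improves on it.

**Theorem 4** *(i) For every $\varepsilon>0$, problem (1) has an $\varepsilon$-lossless convexification with*
$$
N=\Big\lceil\frac{\ln(T_+/T_-)}{\sqrt{8\varepsilon}}\Big\rceil
$$
*pieces, each consisting of the FCP and one linear inequality.*

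*(ii) There is $c>0$ such that, for all small $\varepsilon>0$, some planar instance with $[T_-,T_+]=[4,5]$ requires at least $c\,\varepsilon^{-1/2}$ pieces. In these instances $\mathcal P$ is a segment and only $L$ depends on $\varepsilon$. The control sets are uniformly bounded, and $L$ is uniformly Lipschitz on them.*

**Proof of (i):** Let $h=\sqrt{8\varepsilon}$ and $T_j=T_-\exp(jh)$. For $j=1,\dots,N$, add to the FCP the inequality
$$
T+\lambda T_{j-1}T_j\le T_{j-1}+T_j,
$$
and set $\tau=\sqrt{T/\lambda}$. For $\lambda=1/T$ the inequality says that $T\in[T_{j-1},T_j]$, which gives (a).

The inequality of arithmetic and geometric means gives $1\le\sqrt{\lambda T}\le\cosh(h/2)$. Apply (7) with $\kappa=\lambda T$. The resulting trajectory has flight time $\tau$ and no greater cost. Its relative velocity error is at most $1-1/\cosh(h/2)\le h^2/8=\varepsilon$, which gives (b).

**Proof of (ii):** Take $e=(0,1)$, $\rho=4$, and
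$$
\mathcal X=\{p:p_2\ge|p_1|\},\qquad\mathcal P=\{-1\}\times[10,12.5],\qquad v_0=(1,-5).
$$
Without constraints, the least value of $\int_0^Tu_1^2\,dt$ for the horizontal motion is
$$
W(T)=\frac4T-\frac{12}{T^2}+\frac{12}{T^3}.
$$
It is attained by the affine control with end values $6/T^2-4/T$ and $2/T-6/T^2$. We have
$$
W'=-\frac{4(T-3)^2}{T^4},\qquad W''=\frac{8(T-3)(T-6)}{T^5}.
$$
Thus $W$ is strictly decreasing, $W'>-1$ for $T\ge3$, and $W''\le-1/200$ on $[4,5]$.

Let $S_i=4+i/M$ for $i=0,\dots,M$. Let $\Phi$ interpolate $6-W$ linearly at these nodes, and continue it with slope $0$ to the left and slope $1$ to the right. Then $\Phi$ is convex, and
$$
\Phi(T)=\max_j(A_j+B_jT),\qquad \tfrac12<A_j<6,\quad 0\le B_j\le1 .
$$
Moreover $W+\Phi\ge6$, with equality only at the nodes. Midway between adjacent nodes,
$$
W+\Phi\ge6+\frac1{1600M^2}.\tag{8}
$$

Define
$$
L(u)=u_1^2+H(u_2-g),\qquad H(x)=\max\big\{-x,\ \max_j(A_jx/5+B_j)\big\}.
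$$
These costs have the stated uniform bounds. By Jensen's inequality, every trajectory of duration $T$ costs at least $W(T)+TH(5/T)=W(T)+\Phi(T)$.

At a node $T=S_i$, use the affine horizontal control and the constant vertical acceleration $5/T$. The initial altitude is $5T/2\in[10,12.5]$. Since $|u_1|<1\le5/T$, the acceleration lies in $\mathcal X$, and so does the path. Also $L(u)=u_1^2+\Phi(T)/T\in[1,4]$. This solution is feasible for the OCP and costs $6$. Hence $J^*=6$, and the minimizers of $J$ are the $M+1$ nodes.

For $T\in[4,5]$, changing the initial velocity by at most $\varepsilon\|v_0\|$ changes the lower bound $W+\Phi$ by at most $C\varepsilon$, with $C$ independent of $M$. This holds because the horizontal minimum is quadratic in the velocity and $H$ is $6/5$-Lipschitz.

Take the largest $M$ with $1600M^2C\varepsilon<1$. By (8) and (b), no point of cost at most $6$ has a midpoint as its flight time. The flight times of such points in one program form an interval, so each program accounts for at most one node. By (a), $N\ge M+1\ge(1600C\varepsilon)^{-1/2}$. ∎

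**Remark 1** The trajectories returned in (i) satisfy the relaxed control constraint. By Lemma 1, the lower control bound also holds once the flight time has been locally optimized, at no greater cost.

## 5 Numerical Examples

The values below come from the closed formulas above.

The examples of [1] use $\rho=4$ and $g=1.5$. With these values and no planet rotation, $\gamma=5^\circ$ gives $\psi\approx63.06^\circ$ and $\sin2\psi+w\cos\psi\approx0.978$. For $\gamma=60^\circ$ we get $\psi\approx19.19^\circ$ and $\sin(\gamma-\psi)+w\cos\psi\approx1.008$. Since $\psi$ decreases with $\gamma$, Theorem 1 applies to this vehicle for all $\gamma\le5^\circ$, and Condition 2 holds for all $\gamma\ge60^\circ$. We have not estimated the size of the fuel gap at this thrust level.

The second example shows that the gap can be substantial at high thrust. Fix $g$ and $\gamma=30^\circ$, and let $\rho\to\infty$, so that $\psi\to60^\circ$. Take the reference trajectory on $[-4,0]$ with $\phi_e=-30^\circ$. Its tilt stays below $46^\circ$, and $F(0)=-g\cos30^\circ<0$. So $T=4$ is a strict local minimizer, with cost $4\rho$. In the basis $n_1,n_2$,
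$$
v_0/\rho\to\bar v=(-\operatorname{arsinh}4,\ \sqrt{17}-1),\qquad p_0/\rho\to(5.255\ldots,\ -5.293\ldots).
$$

Now brake instead along a straight line, with deceleration $\rho-g$. This costs at most $\rho\|\bar v\|+O(1)$. The stopping point, divided by $\rho$, tends to $(1.317\ldots,0.578\ldots)$. That direction is about $53.7^\circ$ from the vertical, so the segment lies in $\mathcal K$. A straight rest-to-rest transfer to the origin, with acceleration of magnitude one, adds $O(\sqrt\rho)$. Therefore
$$
\liminf_{\rho\to\infty}\frac{J(4)}{J^*}\ge\frac4{\|\bar v\|}>1.063 .
$$

## 6 Conclusions

For constant-mass soft landing in uniform gravity with free final time, the lower control bound can always be relaxed without loss, but the flight time cannot always be convexified. At high thrust the minimum fuel problem can have separated optimal flight times, so no lossless convexification exists and unimodality cannot be assumed. A single convex program does suffice when shrinking the geometry lowers the cost. For general convex costs, the worst-case number of programs has order $\varepsilon^{-1/2}$.

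Three questions remain open: the exact thrust level at which unimodality first fails, whether Theorem 3 extends to trajectories that touch the glide slope, and how large the fuel gap can be.

## References

[1] B. Açıkmeşe and L. Blackmore. Lossless convexification of a class of optimal control problems with non-convex control constraints. *Automatica*, 47(2):341–347, 2011.

[2] B. Açıkmeşe and S. R. Ploen. Convex programming approach to powered descent guidance for Mars landing. *Journal of Guidance, Control, and Dynamics*, 30(5):1353–1366, 2007.

[3] L. Blackmore, B. Açıkmeşe, and D. P. Scharf. Minimum-landing-error powered-descent guidance for Mars landing using convex optimization. *Journal of Guidance, Control, and Dynamics*, 33(4):1161–1171, 2010.

[4] J. E. Bobrow, S. Dubowsky, and J. S. Gibson. Time-optimal control of robotic manipulators along specified paths. *International Journal of Robotics Research*, 4(3):3–17, 1985.

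[5] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[6] C. N. D'Souza. An optimal guidance law for planetary landing. In *AIAA Guidance, Navigation, and Control Conference*, 1997.

[7] M. W. Harris and B. Açıkmeşe. Lossless convexification of non-convex optimal control problems for state constrained linear systems. *Automatica*, 50(9):2304–2311, 2014.

[8] S. Kunhippurayil, M. W. Harris, and O. Jansson. Lossless convexification of optimal control problems with annular control constraints. *Automatica*, 133:109848, 2021.

[9] C. Leparoux, B. Hérissé, and F. Jean. Structure of optimal control for planetary landing with control and state constraints. *ESAIM: Control, Optimisation and Calculus of Variations*, 28:67, 2022.

[10] D. Luo, K. Echigo, and B. Açıkmeşe. Revisiting lossless convexification: Theoretical guarantees for discrete-time optimal control problems. arXiv:2410.09748, 2024.

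[11] D. Malyuta, T. P. Reynolds, M. Szmuk, T. Lew, R. Bonalli, M. Pavone, and B. Açıkmeşe. Convex optimization for trajectory generation. arXiv:2106.09125, 2021.

[12] T. Marcucci, M. Halm, W. Yang, D. Lee, and A. D. Marchese. A biconvex method for minimum-time motion planning through sequences of convex sets. arXiv:2504.18978, 2025.

[13] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko. *The Mathematical Theory of Optimal Processes*. Pergamon Press, 1964.

[14] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
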